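# Almost Optimal Planning with Exogenous Inputs via Reference-Advantage Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider planning with a simulator in Markov Decision Processes (MDPs) whose state has a small controlled part, with $N$ state-action pairs, and an arbitrarily large exogenous part that actions cannot influence. We show that the number of samples needed to estimate the optimal $H$-step value to small error $\epsilon$ is $(\Theta(\log N))^H\epsilon^{-2}$, up to an arbitrarily small power of $\epsilon$. With discount factor $\gamma$, the optimal exponent of $1/\epsilon$ is $(1+o(1))\log\log N/\log(1/\gamma)$. The upper bounds apply the reference-advantage decomposition of Zhang, Zhou and Ji (2020) recursively. We also show that the problem stays superpolynomial when the controlled part has constant size. Error $1/3$ requires $H^{\Omega(\log\log H)}$ samples, and error $1/H$ requires $H^{\Omega(\log H/\log\log H)}$. Hence the polynomial-time approximation scheme known for optimal stopping cannot be extended even to seven controlled states.

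## 1 Introduction

In many sequential decision problems, most of the state is beyond the agent's control. The operator of a machine chooses among a few operating modes, while prices, demand and weather evolve on their own, possibly in a high-dimensional and history-dependent way. Such problems are called MDPs with exogenous inputs, or *Exo-MDPs* (Dietterich et al., 2018; Sinclair et al., 2023). Their attraction is that one sampled future can be used to evaluate every sequence of actions.

Two families of planners have costs that do not depend on the number of exogenous states. *Scenario-tree* methods share samples among decisions, but their cost grows as $\epsilon^{-2H}$ (Shapiro and Nemirovski, 2005; Shapiro, 2006). *General-purpose* planners can have a much better dependence on $\epsilon$ (Beck et al., 2023), but they branch over the $A$ actions and pay $A^{\Omega(H)}$. That factor is necessary for general MDPs (Kearns et al., 2002). The hard instance has exponentially many controlled states, however, so it says little about Exo-MDPs.

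In fact, exponential dependence on $H$ is sometimes avoidable. Optimal stopping is an Exo-MDP with two controlled states, and Chen and Goldberg (2026) solve it with $\exp(O(\epsilon^{-2}))H^{O(1/\epsilon)}$ samples. This leaves a wide range of possibilities.

**Question 1.** *How many samples does planning in an Exo-MDP require? Is the number polynomial in the horizon when the controlled part is small?*

We answer the first part almost exactly for small $\epsilon$, and the second part in the negative.

### 1.1 Our Results

**Main Theorem.** Let $\mathcal C(N,H,\epsilon)$ be the minimax number of simulator calls, defined formally in Section 2. Throughout, $c$ and $C$ are positive universal constants, and logarithms are natural unless a base is shown.

**Theorem 1.**

1. *For all $N\ge3$, $H\ge1$ and $\epsilon,\delta\in(0,1]$,*
$$\mathcal C(N,H,\epsilon)\le (C\delta^{-3}\log N)^H\,\epsilon^{-2-\delta}.$$
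2. *If $N\ge5^{12}$ and $\epsilon\le5^{-H-1}$, then $\mathcal C(N,H,\epsilon)\ge(c\log N)^H\epsilon^{-2}$.*
3. *If $N\ge(16H)^{12}$, then $\mathcal C(N,H,1/10)\ge\big(c\log N/\log(2H)\big)^H$.*

Exogeneity therefore reduces the base of the exponential from the number of actions to $\log N$, and no further. By part 3, exponentially many samples are needed even at constant accuracy with $N=\mathrm{poly}(H)$. The algorithm behind part 1, Exo-Advantage, stores only $O(NH)$ numbers and $O(H)$ exogenous states.

**A Controlled Part of Constant Size.** Our second theorem rules out polynomial bounds in the regime closest to optimal stopping.

**Theorem 2.** *Let $H$ be larger than a universal constant.*

1. *With 7 controlled states and 4 actions, error $1/3$ requires at least $H^{c\log\log H}$ calls.*
2. *With 4 controlled states and 2 actions, every error $\epsilon\in[\exp(-H^{1/3}),(\log H)^{-3}]$ requires at least $H^{c\log(1/\epsilon)/\log\log H}$ calls.*

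All our lower bounds are information-theoretic. To our knowledge, they are the first superpolynomial lower bounds for Exo-MDPs with a small controlled part that hold for every adaptive planner. We do not prove upper bounds matching Theorem 2, and part 3 of Theorem 1 leaves a factor $\log H$ in the base.

**Implications.** For discounted Exo-MDPs with rewards in $[0,1-\gamma]$, let $p(N,\gamma)$ be the infimum of the exponents $p$ for which $O(\epsilon^{-p})$ calls suffice.

**Corollary 3.** *For every fixed $\gamma\in(0,1)$, as $N\to\infty$,*
$$p(N,\gamma)=(1+o(1))\frac{\log\log N}{\log(1/\gamma)}.$$

For general MDPs, the tree of Kearns et al. (2002) forces an exponent of at least $\log A/\log(1/\gamma)$. Appendix C proves the corollary, obtains near-optimal policies from the algorithm, and transfers the lower bounds to multistage stochastic linear programming.

### 1.2 Additional Related Works

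**Planning with a Simulator.** Grill et al. (2016, 2019) improve sparse sampling on favorable instances and under entropy regularization. Zhou et al. (2021) obtain the rate $\epsilon^{-2}$ for optimal stopping at a fixed horizon, under regularity conditions. A recent preprint (arXiv:2612.24076) rules out a bound polynomial in dimension, horizon and inverse accuracy for a class of discounted Bellman equations. Our lower bounds confine the actions to a small finite set of controlled states, driven by an uncontrolled process.

**Variance Reduction.** Zhang, Zhou and Ji (2020) split a value function into a coarse reference and a small advantage. They estimate the first from all the data and the second from a small part of it, which makes online $Q$-learning minimax optimal. Sidford et al. (2018) use a related split with a generative model. Iterating the split yields an estimator of multilevel Monte Carlo type (Giles, 2008). Estimators of this type were applied to Bellman equations by Beck et al. (2023) and Meunier et al. (2025), and these are the closest precedents for our algorithm. Our addition is to carry the whole controlled table through the recursion and to analyze it in $\ell_\infty$, which produces the optimal base.

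**Origins of the Hard Instances.** Section 4.2 combines the round-by-round checking of the sum-check protocol (Lund et al., 1992) with linear secret sharing (Shamir, 1979; Massey, 1993). Section 5.3 uses a loss of information similar to that in broadcasting on trees (Evans et al., 2000).

## 2 Preliminaries

An Exo-MDP has a finite set $\mathcal X$ of exogenous states, a set $\mathcal S$ of controlled states, called *modes*, and a set $\mathcal A$ of actions. At step $h\in[H]$, the agent sees $(x_h,s_h)$ and chooses $a_h$. Then $x_{h+1}\sim P_h(\cdot\mid x_h)$ is drawn. The agent receives $r_h(s_h,a_h,x_{h+1})\ge0$ and moves to mode $s_{h+1}=f_h(s_h,a_h,x_{h+1})$. The total reward along any trajectory, from any state, is at most 1.

We write $V_h^*(x)\in[0,1]^{\mathcal S}$ and $Q_h^*(x)\in[0,1]^{\mathcal S\times\mathcal A}$ for the tables of optimal values at $x$. For $V\in\mathbb R^{\mathcal S}$, define the table
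$$G_h(x',V)(s,a)=r_h(s,a,x')+V\big(f_h(s,a,x')\big).$$
The Bellman equations are $V^*_{H+1}=0$ and
$$Q_h^*(x)=\mathbb E_{x'\sim P_h(\cdot\mid x)}G_h\big(x',V^*_{h+1}(x')\big),\qquad V_h^*(x)(s)=\max_aQ_h^*(x)(s,a).\tag{1}$$

A *planner* knows $f$, $r$ and $(x_1,s_1)$, but not $P$. A simulator call at $(h,x)$ returns an independent sample from $P_h(\cdot\mid x)$. Calls may be made adaptively, at the initial state or at any state returned earlier.

We let $\mathcal C(N,H,\epsilon)$ be the least $T$ such that some planner making at most $T$ calls estimates $V_1^*(x_1)(s_1)$ within $\epsilon$, with probability at least $2/3$, on every Exo-MDP with $|\mathcal S||\mathcal A|\le N$. The size of $\mathcal X$ is unrestricted.

## 3 The Exo-Advantage Algorithm

**The Standard Estimate and its Limitation.** A scenario tree evaluates (1) by drawing about $\epsilon^{-2}$ successors and solving each of them to accuracy about $\epsilon$. Every step then multiplies the cost by $\epsilon^{-2}$.

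**Reference-Advantage Decomposition.** Suppose that $V^{\rm ref}$ is a cheaper and less accurate estimate of $V^*_{h+1}$ than $V$. Then
$$\mathbb E\,G_h(x',V)=\mathbb E\,G_h(x',V^{\rm ref})+\mathbb E\big[G_h(x',V)-G_h(x',V^{\rm ref})\big].$$
The reference term needs many samples, but they are cheap. The advantage term needs expensive samples, but it is small, so few of them suffice.

We apply the same split to the reference term repeatedly, doubling the tolerated error each time. Since $x'$ does not depend on $(s,a)$, each sample serves all $N$ entries of the table. As a result, only $O(\log N)$ successors have to be solved at full accuracy.

**Description of the Algorithm.** Set $\kappa=\lceil400\log N\rceil$ and $n_i=\kappa(i+1)^24^i$ for $i\ge0$. The argument $k\ge1$ is the accuracy level. Every recursive call uses fresh randomness.

> **Algorithm 1: Exo-Advantage$(h,x,k)$**
>
> 1. If $h=H+1$, return the zero vector. Otherwise set $\hat Q\leftarrow0$.
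> 2. For each stage $j=1,\dots,k$, repeat the following $n_{k-j}$ times.
>    - Draw $x'\sim P_h(\cdot\mid x)$.
>    - For $i\in\{j-1,j\}$, set $G^i\leftarrow G_h(x',\text{Exo-Advantage}(h+1,x',i))$, except that $G^0=0$.
>    - Set $\hat Q\leftarrow\hat Q+(G^j-G^{j-1})/n_{k-j}$.
> 3. Return $\hat V$, where $\hat V(s)$ is $\max_a\hat Q(s,a)$ clipped to $[0,1]$.

## 4 The Analysis (Proof of Theorem 1)

### 4.1 The Upper Bound

For a random table $Y$, write $\|Y\|=(\mathbb E\|Y\|_\infty^2)^{1/2}$.

**Proposition 4.** *In a call with arguments $(h,x,k)$ and $h\le H$,*
$$\|\hat V-V_h^*(x)\|\le\|\hat Q-Q^*_h(x)\|\le2^{H+1-h-k}.$$

*Proof.* The first inequality holds because maximizing and clipping are nonexpansive. For the second, we use backward induction on $h$. Calls at step $H+1$ are exact.

Let $B=2^{H-h}$ and $G^*=G_h(x',V^*_{h+1}(x'))$. The induction hypothesis gives $\|G^j-G^*\|\le B2^{-j}$ for $j\ge1$. This also holds for $j=0$, since the entries of $G^*$ lie in $[0,1]$.

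The expectations of the stages telescope to $\mathbb E\hat Q=\mathbb EG^k$. The bias is therefore at most $B2^{-k}$.

Next, $\|G^j-G^{j-1}\|\le3B2^{-j}$, and centering at most doubles this norm. The summands of $\hat Q$ are independent, so Lemma 10 in Appendix A gives
$$\|\hat Q-\mathbb E\hat Q\|^2\le2e\log N\sum_{j=1}^k\frac{36B^24^{-j}}{n_{k-j}}\le\frac{144e\log N}{\kappa}B^24^{-k}\le B^24^{-k}.$$
Adding the bias gives the bound $2B2^{-k}$. ∎

Take $k=H+\lceil\log_2(2/\epsilon)\rceil$. By Markov's inequality applied to the squared error, the call at $(1,x_1,k)$ has error at most $\epsilon$ with probability at least $3/4$.

Let $T_h(k)$ be the number of simulator calls, with $T_{H+1}=0$ and $T_h(0)=0$. Put $\lambda=2^{2+\delta}$. If $T_{h+1}(j)\le M\lambda^j$ for all $j$ and some $M\ge1$, then
$$T_h(k)\le\sum_{j=1}^kn_{k-j}\cdot3M\lambda^j\le3M\kappa\lambda^k\sum_{i\ge0}(i+1)^22^{-\delta i}\le48\kappa\delta^{-3}M\lambda^k.$$
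The last step uses $\sum_i(i+1)^2y^i\le2/(1-y)^3$ and $1-2^{-\delta}\ge\delta/2$. Hence
$$T_1(k)\le(384\kappa\delta^{-3})^H(4/\epsilon)^{2+\delta},$$
which proves part 1.

### 4.2 The Lower Bounds

Fix a prime $q\ge5$, an integer $d\ge2$ and $\beta\in(0,1/2]$. Lemma 11 in Appendix A provides a list $Z$ of $6dq^2$ vectors in $\mathbb F_q^{6d}$ with two properties.

- **(Z1)** Every nonzero vector is orthogonal to at most a $4/q$ fraction of $Z$.
- **(Z2)** The first unit vector is not in the span of any $d$ members of $Z$.

**The Instance.** Consider the tree of depth $H$ in which the children of each node are indexed by $Z$. Each node $u$ holds a *secret* $v_u\in\mathbb F_q$. Given the root secret, the others are chosen once and for all, from the top down. At an internal node $u$, draw $g_u\in\mathbb F_q^{6d}$ uniformly among the vectors with first coordinate $v_u$. The child $uz$ receives the secret $\langle g_u,z\rangle$.

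The exogenous chain starts at the root and moves to a uniformly random child at each step. Its last transition also produces a symbol $y$. With probability $\beta$, this symbol is the secret of the leaf reached. Otherwise it is uniform on $\mathbb F_q$.

The modes are $\mathbb F_q$ and the actions are $\mathbb F_q^{6d-1}$, so there are $q^{6d}$ pairs. When the chain moves to the child $z$, the mode becomes $\langle(s,a),z\rangle$. The agent starts in mode 0. Its only reward is 1, paid if its final mode equals $y$.

If the root secret is 0, the agent can play $(s,a)=g_u$ at every node. Its mode then always equals the current secret. If the mode differs from the secret, then $(s,a)-g_u\ne0$ for every action. By (Z1), they still differ after the step with probability at least $1-4/q$. For any choice of the vectors $g_u$, the value is therefore $\beta+(1-\beta)/q$ under root secret 0, and it is smaller by at least
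$$\beta(1-4/q)^H\tag{2}$$
under root secret 1.

**Information about the Root.** Fix a transcript of the planner. For a leaf $u$, let
$$\Lambda_u(v)=\prod_y\Big(\frac{1-\beta}q+\beta\,\mathbb I[y=v]\Big),$$
where the product runs over the symbols observed at $u$. For an internal node, let
$$\Lambda_u(v)=\mathbb E\prod_{z\in Z}\Lambda_{uz}(\langle g,z\rangle),$$
where $g$ is uniform with first coordinate $v$.

Given the past, the planner's choices and the sampled children do not depend on the secrets. The probability of the transcript under root secret $v$ is thus $\Lambda_{\rm root}(v)$ times a factor that does not depend on $v$. Define
$$\psi_u=\min\Big\{1,\ \frac{\max_v\Lambda_u(v)}{\min_v\Lambda_u(v)}-1\Big\}.$$
The total variation distance between the transcripts under root secrets 0 and 1 equals $\mathbb E(1-\Lambda_{\rm root}(1)/\Lambda_{\rm root}(0))^+$, with the expectation taken under secret 0. This is at most $\mathbb E\psi_{\rm root}$. The following two lemmas are proved in Appendix B.

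**Lemma 5.** *For every transcript and every internal node $u$, $\psi_u\le\big(\frac{12}d\sum_z\psi_{uz}\big)^2$.*

**Lemma 6.** *If $m_u$ is the number of symbols observed at a leaf $u$, then $\mathbb E\psi_u^2\le136q^2\beta^2\,\mathbb Em_u$.*

Lemma 5 has two consequences:
$$\psi_u\le\frac{12}d\sum_z\psi_{uz},\qquad\quad\psi_u\le\frac{12}d\cdot72q^2\sum_z\psi_{uz}^2.$$
The first uses $\psi_u\le1$, and the second uses Cauchy–Schwarz with $|Z|=6dq^2$.

We may apply the first inequality at all depths, together with $\psi_u\le m_u$ at the leaves. Alternatively, we may apply the second at the parents of leaves, together with Lemma 6. For a planner making at most $T$ calls, these choices give
$$\mathbb E\psi_{\rm root}\le(12/d)^H\min\{1,\ 10^4q^4\beta^2\}\,T.$$
If (2) exceeds $2\epsilon$, a successful planner needs total variation distance at least $1/3$. Therefore
$$\mathcal C(q^{6d},H,\epsilon)\ge\tfrac13(d/12)^H\max\{1,\ 10^{-4}q^{-4}\beta^{-2}\}.\tag{3}$$

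Set $d=\lfloor\log N/(6\log q)\rfloor$. For part 2, take $q=5$ and $\beta=\frac52\cdot5^H\epsilon$, so that (2) equals $\frac52\epsilon$. For part 3, take a prime $q\in[8H,16H]$ and $\beta=1/2$, so that (2) is at least $1/4$. In both cases $d\ge2$, and (3) gives the claim. ∎

## 5 A Controlled Part of Constant Size (Proof of Theorem 2)

With a constant number of modes, a secret cannot be split into many shares at a single step. We instead hide the *time* at which something happens to it.

### 5.1 Layers and Leakage

A *layer* is a random process of fixed length that transforms an input secret into an output secret. At each step it emits a *signal*, drawn afresh from a fixed distribution, and it updates some hidden variables. Resampling its steps generates a tree, in which the children of a node are conditionally independent.

A *player* grows this tree and sees all the signals. The player may also *query* any leaf to learn its output secret. We say that the layer has *leakage* $\rho$ if there is an *emulator*, which sees the signals, with the following two properties for every input and every player.

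- It answers the queries with exactly the correct joint distribution.
- It reads the input secret with probability at most $\rho\cdot\mathbb E[\text{number of queries}]$.

A *stack* consists of $L$ layers in sequence, each passing its output to the next. It ends with a *test step*, whose signal is the last output secret. Our exogenous processes consist of an idle step, then one or more independent stacks with the same input $b$, then idle steps up to time $H$.

The functions $f_h$ and $r_h$ depend on $x_{h+1}$ only through the signal of step $h$. The exogenous state contains $b$ and everything drawn so far, so the optimal policy can use the hidden variables. The planner cannot, because the states have arbitrary names.

**Lemma 7.** *Suppose that each layer has leakage $\rho$, and that the optimal values for two inputs differ by more than $2\epsilon$. Then a planner that succeeds under every naming of the states needs at least $\rho^{-L}/4$ calls.*

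*Proof.* Consider a planner making at most $T$ calls. Attach a fresh uniform tag from a large finite set to every state generated. Name the state by its signal history and by the image of the pair (hidden history, tag) under a uniformly random bijection. This changes no optimal value.

For a large enough tag set, a tag repeats with probability at most $1/24$. Until that happens, the images are distinct uniform names that carry no information. We thus obtain a player who sees only the signals and identifies the input with probability at least $5/8$ in both cases. Its two views are at total variation distance at least $1/4$.

The player's calls at test steps amount to at most $T$ queries to copies of the last layer. Replace each such copy by its emulator. The leakage bound applies to each copy, with the rest of the system acting as its player. In expectation, these emulators read their inputs at most $\rho T$ times, and each read is a query to the preceding layer.

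Continuing backward, we obtain an exact emulation that reads $b$ with probability at most $\rho^LT$. Run it on the two inputs with the same randomness. The runs agree until the first read, so $\rho^LT\ge1/4$. ∎

### 5.2 Constant Accuracy

**The Layer.** Secrets lie in $\mathbb F_3$. The layer has $n$ steps, each with a uniform signal $z\in\{1,2\}$, followed by a closing step.

Exactly one of the $n$ steps is *special*. If no earlier step was special, then step $t$ is special with probability $1/(n-t+1)$. The special step also has a uniform slope $\theta\in\mathbb F_3$. These hidden variables are drawn together with the state at which the step begins. On input $b$, the output is $b+\theta z$, where $z$ is the signal of the special step.

**Lemma 8.** *For $n\ge16$, this layer has leakage $3/\log_2n$.*

*Proof.* The emulator draws the special nodes truthfully. Suppose that the path of a queried leaf has special node $u$ and leaves $u$ by the edge $e$.

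- If no earlier queried path contains $u$, answer with a fresh uniform element. This is exact because $z\ne0$, and it defines $\theta_u$ implicitly.
- If an earlier queried path contains $e$, repeat its answer.
- Otherwise read $b$, recover the implicit slopes, and answer truthfully from then on.

Fix all randomness except the positions of the special nodes. For each query after the first, let $w$ be the deepest node that its path shares with earlier queried paths. A read occurs exactly when $w$ is special.

If $w$ is not special, there are two possibilities. When the special node is above $w$, the answer repeats that of the earlier leaves below $w$. When it is below $w$, the answer is the next fresh element. Until a read occurs, the run therefore follows a binary decision tree.

For the first $k$ queries, this decision tree involves at most $2^k$ nodes $w$. Each of them is special with probability at most $1/n$. Whether any query is made does not depend on the special nodes. If $M$ is the number of queries, it follows that
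$$\mathbb P[\text{read}]\le\frac{2^k}n\,\mathbb P[M\ge1]+\mathbb P[M>k]\le\Big(\frac{2^k}n+\frac1{k+1}\Big)\mathbb EM.$$
Take $k=\lfloor\frac12\log_2n\rfloor$ and use $\sqrt n\ge\log_2n$. ∎

**The Controlled Part.** The modes are $\mathrm{open}(v)$ and $\mathrm{locked}(v)$ for $v\in\mathbb F_3$, and an absorbing mode $\mathrm{dead}$. During the $n$ steps, an agent in $\mathrm{open}(v)$ may wait, or it may choose a slope $a\in\mathbb F_3$ and move to $\mathrm{locked}(v+az)$. Locked modes do not change during these steps.

The closing step sends $\mathrm{locked}(v)$ to $\mathrm{open}(v)$ and sends open modes to $\mathrm{dead}$. A test step sends $\mathrm{open}(v)$ to $\mathrm{open}(0)$ if $v$ equals the signal, and sends everything else to $\mathrm{dead}$.

We use $R=2\cdot4^L$ stacks. The agent starts in $\mathrm{open}(0)$ and earns 1 if it survives the last test. If $b=0$, it can copy each hidden slope at the special step, so the value is 1.

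Now suppose that the agent enters a layer with $v$ different from the layer's input $b'$. We claim that it leaves dead or with a wrong value with probability at least $1/4$. There are three cases.

- If it locks before the special step, the output is uniform and independent of its value.
- If it locks at the special step, the equation $v+az=b'+\theta z$ holds for at most one of the two values of $z$.
- If it waits at the special step, the output differs from $v$ with probability at least $1/2$. Any later lock then misses the output with probability at least $1/2$, and an agent that never locks dies.

For $b=1$, the value is therefore at most $(1-4^{-L})^R\le e^{-2}<1/3$.

Take $n=\lfloor\sqrt H\rfloor$ and $L=\lfloor\frac18\log_2H\rfloor$. The process has length $O(H^{3/4}\log H)$, which is at most $H$. By Lemmas 7 and 8, error $1/3$ requires
$$\tfrac14\big(\tfrac13\log_2n\big)^L\ge H^{c\log\log H}$$
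calls. This proves part 1.

### 5.3 Polynomially Small Accuracy

The previous layer costs the planner only a factor $\log n$, because the special step can be found by binary search. The next layer defeats binary search, since most of its special steps leave no record.

**The Layer.** Secrets lie in $\{\pm1\}$. For a large integer $\ell$, set
$$D=\lceil4\log\ell\rceil,\qquad n=D\ell,\qquad p=\frac6\ell,\qquad\eta=\frac1{48D},\qquad\nu=\frac{\eta^2}8.$$
Note that $np\eta=1/8$. The layer keeps a hidden *parity* $b$, initially equal to its input, and a hidden *register* $X$, initially 0. Each of its first $n$ steps proceeds as follows.

1. A hidden $\theta\in\{0,\pm1\}$ is drawn together with the state at which the step begins. Each nonzero value has probability $p/2$.
2. The signal consists of a uniform sign $\xi$ and an independent bit $\phi\sim\mathrm{Ber}(\eta)$.
3. Independently of the signal, a hidden *record* $y$ is set to $\theta$ with probability $\eta$, and to 0 otherwise.
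4. If $\theta=+1$, the parity changes sign. If $y\ne0$, the register becomes $y\xi$.

A closing step follows. Its signal is a uniform sign $\xi$ and an independent bit $\chi\sim\mathrm{Ber}(\nu)$. If $\chi=1$, the output is the parity. If $\chi=0$, the output is $X$, or a fresh hidden uniform sign when $X=0$. The next lemma is proved in Appendix B.

**Lemma 9.** *This layer has leakage $25/\ell$.*

**The Controlled Part.** The modes are $\mathrm{open}(\sigma)$ and $\mathrm{locked}(\sigma)$ for $\sigma\in\{\pm1\}$, and the actions are *stay* and *flip*. During the first $n$ steps, the mode changes only when an open agent flips. It then moves to $\mathrm{open}(-\sigma)$ if $\phi=0$, and to $\mathrm{locked}(\xi)$ if $\phi=1$.

At the closing step, an open agent receives a bonus specified below, and every agent becomes open. The agent keeps its sign if it was open and $\chi=1$, or if it was locked and $\chi=0$. Otherwise its sign becomes $\xi$.

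There is one stack, and the agent starts in $\mathrm{open}(+1)$. The test pays $1/2$ if the agent's sign equals the signal.

**The Optimal Value.** All values below are averaged over the variable $\theta$ of the coming step. Suppose that the optimal value just after a layer is a constant plus
$$\Delta\cdot(\text{agent's sign})\cdot(\text{output secret}).$$
This holds for the last layer with $\Delta=1/4$. Set the bonus of the layer to $\eta\Delta/4$. We omit the constant in what follows.

A locked agent has no decisions left in the layer, and every later overwrite of the register has mean zero. Its value after step $t$ is therefore $(1-\nu)\Delta(1-p\eta)^{n-t}\sigma X$. Given $\theta$, the register after step $t$ satisfies $\mathbb E[\xi X]=\eta\theta$. Becoming locked at step $t$ is thus worth $\theta g_t$, where
$$g_t=(1-\nu)(1-p\eta)^{n-t}\eta\Delta\in\big[\tfrac34\eta\Delta,\ \eta\Delta\big].$$

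We claim that the value of $\mathrm{open}(\sigma)$ before step $t$ is $\alpha_t+\beta_t\sigma b$, where $\alpha_{n+1}=\eta\Delta/4$, $\beta_{n+1}=\nu\Delta$, and
$$\alpha_t=\alpha_{t+1}+\tfrac{p\eta}2(g_t-\alpha_{t+1}),\qquad\beta_t=\big(1-\tfrac{p\eta}2\big)\beta_{t+1}.\tag{4}$$
This is again a split into a reference and an advantage. The reference $\alpha_t$ dictates the actions, while the much smaller advantage $\beta_t\sigma b$ carries the secret.

The recursion (4) keeps $\alpha_t\in[\eta\Delta/4,\eta\Delta/2]$ and $\beta_t\in(0,\nu\Delta]$. Assume the claim at $t+1$. Given $\theta$, the value of flipping minus the value of staying is
$$\eta(\theta g_t-\alpha_{t+1})\pm(2-\eta)\beta_{t+1}.$$
The second term has magnitude less than $2\nu\Delta=\eta^2\Delta/4$. The first is at least $\eta^2\Delta/4$ if $\theta=+1$, and at most $-\eta^2\Delta/4$ otherwise.

It is therefore optimal to flip exactly when $\theta=+1$. This policy preserves $\sigma b$ while the agent remains open, and it locks with probability $p\eta/2$ at each step. The claim at $t$ follows.

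Consequently, the value before the layer has the same form as the value after it, with $\Delta$ replaced by
$$\beta_1\ge\tfrac{15}{16}\nu\Delta\ge(144D)^{-2}\Delta.$$
The optimal values for the two inputs of the stack thus differ by at least $\frac12(144D)^{-2L}$. The bonuses decrease geometrically and sum to less than $1/2$, so the total reward is at most 1.

Take $\ell=\lfloor\sqrt H\rfloor$ and
$$L=\Big\lfloor\frac{\log(1/(5\epsilon))}{2\log(144D)}\Big\rfloor.$$
The gap then exceeds $2\epsilon$. In the stated range of $\epsilon$, we have $1\le L\le H^{1/3}$ and $L=\Theta(\log(1/\epsilon)/\log\log H)$. The process has length $L(n+1)+2\le H$. Lemmas 7 and 9 give the lower bound $\frac14(\ell/25)^L$, which proves part 2. ∎

## Appendix A. Basic Lemmas

**Lemma 10** (Nemirovski's inequality; Dümbgen et al., 2010). *Let $N\ge3$. If $Y_1,\dots,Y_m$ are independent, square-integrable, mean-zero random vectors of dimension at most $N$, then*
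$$\mathbb E\Big\|\sum_iY_i\Big\|_\infty^2\le2e\log N\sum_i\mathbb E\|Y_i\|_\infty^2.$$

**Lemma 11.** *For every prime $q\ge5$ and every $d\ge1$, some list of $m=6dq^2$ vectors in $\mathbb F_q^{6d}$ satisfies (Z1) and (Z2).*

*Proof.* Draw the vectors independently and uniformly.

A fixed nonzero vector is orthogonal to a $\mathrm{Bin}(m,1/q)$ number of them. By Chernoff's bound, this number exceeds $4m/q$ with probability at most $(e^3/4^4)^{m/q}\le e^{-12dq}$. So (Z1) fails with probability at most $q^{6d}e^{-12dq}<1/4$.

Each nontrivial linear combination of $d$ members is uniform. So (Z2) fails with probability at most $\binom mdq^dq^{-6d}\le(6e/q^3)^d<1/4$. ∎

## Appendix B. Missing Proofs in the Lower Bounds

### B.1 Proof of Lemma 5

Let $\sigma=\sum_z\psi_{uz}$. Since $\psi_u\le1$, we may assume that $\sigma<d/12$.

Call a child *large* if $\psi_{uz}=1$. There are fewer than $d/2$ large children. Let $\Pi$ be the product of $\Lambda_{uz}(\langle g,z\rangle)$ over them. Rescale the function of every other child so that $\Lambda_{uz}=1+\varphi_z$ with $0\le\varphi_z\le\psi_{uz}$. Up to a constant factor,
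$$\Lambda_u(v)=\sum_I\mathbb E\Big[\Pi\prod_{z\in I}\varphi_z(\langle g,z\rangle)\Big],$$
where $I$ ranges over the sets of children that are not large.

By (Z2), any $d$ members of $Z$ are orthogonal to some vector with first coordinate 1. Adding multiples of that vector to $g$ shows that the joint law of their inner products with $g$ does not depend on $v$. Hence $\mathbb E\Pi$ does not depend on $v$. Neither does the sum $K$ of the terms with $|I|\le d/2$, and $K\ge\mathbb E\Pi>0$.

The remaining terms are nonnegative, and their sum is at most
$$K\sum_{w>d/2}\frac{\sigma^w}{w!}\le K\sum_{w\ge2}\Big(\frac{2e\sigma}d\Big)^w\le2K\Big(\frac{2e\sigma}d\Big)^2\le K\Big(\frac{12\sigma}d\Big)^2.$$
Here we used $w!\ge(w/e)^w$, $d\ge2$ and $2e\sigma/d<1/2$. ∎

### B.2 Proof of Lemma 6

Let $J$ be the difference between the largest and the smallest count of a symbol at $u$. Then
$$\frac{\max\Lambda_u}{\min\Lambda_u}=\Big(1+\frac{\beta q}{1-\beta}\Big)^J\le e^{2\beta qJ},$$
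so $\psi_u\le\min\{1,4\beta qJ\}$.

Condition on all the secrets. Write the count of the symbol $v$ as
$$m_u\Big(\frac{1-\beta}q+\beta\,\mathbb I[v=v_u]\Big)+M_v.$$
Each $M_v$ is a martingale evaluated at a bounded time, and summing the conditional variances gives $\sum_v\mathbb EM_v^2\le\mathbb Em_u$. Since $J\le\beta m_u+2\max_v|M_v|$, we obtain
$$\psi_u^2\le2\min\{1,4q\beta^2m_u\}^2+128q^2\beta^2\sum_vM_v^2\le8q\beta^2m_u+128q^2\beta^2\sum_vM_v^2.$$
Taking expectations completes the proof. ∎

### B.3 Proof of Lemma 9

Divide the first $n$ steps into $D$ *segments* of length $\ell$. We first emulate one copy of one segment. In its tree, each variable $\theta$ belongs to a node and each record belongs to an edge. We allow two kinds of queries.

- A *record query* at a leaf returns all the records on its path.
- A *parity query* returns the parity at a leaf whose records have already been queried.

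Let $R$ and $M$ be the respective numbers of these queries.

**Claim.** There is an exact emulator that reads the parity at the root of the segment with probability at most $\frac34\mathbb EM+\frac6\ell\mathbb ER$.

*Quiet nodes.* Call a node *touched* once the record of one of its outgoing edges is revealed. A touched node is *quiet* if exactly one such record has been revealed and that record is 0. Otherwise it is *loud*. Let $W$ be the final number of loud nodes.

A record query reveals a new edge at no more than one previously touched node. It also touches at most $\ell$ new nodes, and each of these becomes loud with probability $p\eta$. Hence $\mathbb EW\le(1+6\eta)\mathbb ER\le2\mathbb ER$, and
$$\mathbb P[W>\ell/2]\le\frac4\ell\,\mathbb ER.\tag{5}$$

*The emulator.* Before the first parity query, the answers do not involve the root parity, and the emulator gives them truthfully.

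At the first parity query, let $F$ be the set of quiet nodes on the queried path. Given the history, the variables $\theta_u$ are independent. For $u\in F$, the variable $\theta_u$ is symmetric, and it is nonzero with probability
$$p'=\frac{p(1-\eta)}{1-p\eta}\ge\frac3\ell.$$
The emulator draws the variables outside $F$ from their conditional laws. For $F$, it throws a Poisson number of balls, with mean $|F|\log\frac1{1-p'}$, independently and uniformly into $F$. It declares $\theta_u\ne0$ exactly at the occupied nodes, which gives the correct law.

If there is no ball, the emulator reads the root parity. Otherwise, let $u^*$ be the location of the first ball. The emulator assigns independent uniform signs to the other occupied nodes, and it answers the parity query with a fresh uniform sign.

The sign $\theta_{u^*}$ is defined implicitly as the one that makes this answer correct. For either root parity, that sign is uniform and independent of the other variables. The emulation is therefore exact.

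Later record queries are answered truthfully. The emulator reads the root parity if such a query is about to reveal a new edge out of $u^*$, or if a second parity query arrives. After a read, it recovers $\theta_{u^*}$ and answers everything truthfully.

*The probability of a read.* A second parity query occurs with probability at most $\frac12\mathbb EM$. We bound the other two causes at times when at most $\ell/2$ nodes are loud. All other times are covered by (5).

At such a time, at least $\ell/2$ nodes of the queried path are quiet. The chance that there is no ball is then at most $(1-3/\ell)^{\ell/2}<1/4$. This cause contributes at most $\frac14\mathbb EM$.

The location $u^*$ is independent of the other balls and of the parity answer. Before a read, the later answers depend on it only through the event that it has not been hit. Given the history, $u^*$ is thus uniform among the nodes of $F$ that are still quiet. A record query reveals a new edge at no more than one of these nodes, so it causes a read with probability at most $2/\ell$. This cause contributes at most $\frac2\ell\mathbb ER$.

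Adding (5) proves the claim.

*Combining the segments.* The output at a leaf of the layer is determined by the records on its path, its final parity, the signals, and one independent sign. To answer a query, we first make one record query in each of the $D$ segments on the path. We then make one parity query in the last segment.

Replace the segments by their emulators, from the last to the first. A read in one segment becomes a parity query in the preceding segment, at a leaf whose records have already been queried.

Let $\tau$ be the expected number of queries to the layer. Let $\mu_i$ be the expected number of parity queries to all copies of segment $i$, and let $\mu_0$ be the probability of reading the input. The claim gives
$$\mu_D\le\tau,\qquad\mu_{i-1}\le\tfrac34\mu_i+\tfrac6\ell\tau.$$
Therefore $\mu_0\le\big((3/4)^D+24/\ell\big)\tau\le25\tau/\ell$. ∎

## Appendix C. Other Results

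### C.1 Discounted Problems (Proof of Corollary 3)

For the upper bound, truncate at $H=\lceil\log(2/\epsilon)/\log(1/\gamma)\rceil$ and absorb the discount into the rewards. Truncation changes the value by at most $\epsilon/2$. Part 1 of Theorem 1 with $\delta=1$ then gives
$$p(N,\gamma)\le3+\frac{\log(C\log N)}{\log(1/\gamma)}.$$

For the lower bound, use the instance of Section 4.2 with $\beta=1/2$, a prime $q\in[\log N,2\log N]$, and $d=\lfloor\log N/(6\log q)\rfloor$. Scale the final reward to $1-\gamma$, and append an absorbing state with no reward. By (2), the gap is at least $\frac12(1-\gamma)(\gamma(1-4/q))^H$.

Take the largest $H$ for which this exceeds $2\epsilon$, and let $\epsilon\to0$. The argument for (3) gives
$$p(N,\gamma)\ge\frac{\log(d/12)}{\log(1/\gamma)-\log(1-4/q)}.$$
As $N\to\infty$, we have $q\to\infty$ and $\log d=(1-o(1))\log\log N$. ∎

### C.2 Near-Optimal Policies

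At each visited state, run Algorithm 1 with $k=H+\lceil\log_2(2H/\epsilon)\rceil$ and act greedily with respect to $\hat Q$. By Proposition 4, the expected gap $V^*_h-Q^*_h$ of the chosen action is at most $2\cdot2^{H-k}\le\epsilon/H$. The loss of a policy is the sum of these expected gaps, so the policy is $\epsilon$-optimal. Its total cost obeys part 1 of Theorem 1 with a larger constant $C$.

### C.3 Multistage Stochastic Linear Programming

Let $\mu_h(s,a)$ be the probability that a policy is in mode $s$ and plays $a$ at step $h$, given $x_1,\dots,x_h$. The optimal value is the maximum of
$$\mathbb E\sum_{h,s,a}\mu_h(s,a)\,r_h(s,a,x_{h+1})$$
over adapted $\mu\ge0$ satisfying $\sum_a\mu_1(s,a)=\mathbb I[s=s_1]$ and
$$\sum_{a'}\mu_{h+1}(s',a')=\sum_{s,a}\mu_h(s,a)\,\mathbb I[f_h(s,a,x_{h+1})=s'].$$
This is an $H$-stage linear program with $N$ variables per stage, whose uncertainty does not depend on the decisions. All our lower bounds therefore apply to such programs under conditional sampling.

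In particular, the exponential growth in the number of stages that Shapiro and Nemirovski (2005) found in their estimates for scenario trees is unavoidable for every sampling method, already with $\mathrm{poly}(H)$ variables per stage. With 28 variables per stage, the cost at constant accuracy is still superpolynomial.

## References

- C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv preprint, 2023.
- Y. Chen and D. A. Goldberg. Polynomial-time algorithm for optimal stopping with fixed accuracy. *Stochastic Systems*, 2026. arXiv:1807.02227.
- T. Dietterich, G. Trimponias and Z. Chen. Discovering and removing exogenous state variables and rewards for reinforcement learning. *ICML*, 2018.
- L. Dümbgen, S. van de Geer, M. Veraar and J. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 2010.
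- W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- J.-B. Grill, M. Valko and R. Munos. Blazing the trails before beating the path: sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.
- J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
- M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 1992.
- J. Massey. Minimal codewords and secret sharing. *Swedish-Russian Workshop on Information Theory*, 1993.
- M. Meunier, C. Reisinger and Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224, 2025.
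- A. Shamir. How to share a secret. *Communications of the ACM*, 1979.
- A. Shapiro. On complexity of multistage stochastic programs. *Operations Research Letters*, 2006.
- A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, Springer, 2005.
- A. Sidford, M. Wang, X. Wu and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*, 2018.
- S. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.
- Z. Zhang, Y. Zhou and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.
- Z. Zhou, G. Wang, J. Blanchet and P. Glynn. Unbiased optimal stopping via the MUSE. arXiv:2106.02263, 2021.
- *The cost of solving a discounted Bellman equation at one state.* arXiv:2612.24076, 2026.
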